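# Sharp Finite-Sample Stability of Covariance Scattering Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance Scattering Transforms (CSTs) are untrained deep networks built from wavelets of a normalized sample covariance matrix. Their known stability bound is linear in the dimension and can be exponential in both the number of scales $J$ and the number of layers $L$. We replace it, for diffusion wavelets and Gaussian data, by a bound that depends only on two spectral sums. Normalize the covariance eigenvalues so that $1=w_1\ge w_2\ge\dots$. With $T$ samples, the error of every layer is at most of order $\sqrt{(\mathcal D+d)/T}$, uniformly over the input, where
$$\mathcal D=\sum_{i\ge2}\frac{w_i}{(1-w_i+2^{-J})^2},\qquad d=\sum_{i\ge1}\frac{w_i}{w_i+1/L}.$$
No eigengap or sample-size condition is needed. For every covariance that is not almost of rank one, the expected error of the first layer equals $\min\{1,\sqrt{\mathcal D/T}\}$ up to absolute constants. The depth term $d$ is attained for polynomially decaying spectra. The main tool shows that, after a small rotation, normalizing by the largest sample eigenvalue turns the sampling error into a relative perturbation at all scales of the upper spectral edge.

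## Introduction

Many unsupervised methods estimate a covariance matrix and then process each data point through its spectrum. Principal Component Analysis (PCA) is the standard example, and its output is unreliable when eigenvalues are close and samples are few. CoVariance Neural Networks (VNNs) replace eigenvectors by smooth spectral filters, which tolerate estimation errors better but must be trained (Sihag et al. 2022). Cavallo et al. (2025) introduced CSTs, which cascade fixed wavelets and nonlinearities and need no training.

Their main theorem bounds the distance between the CSTs computed from the true and the sample covariance. For diffusion wavelets in dimension $N$, it allows an error of order $2^JN\ell J^{\ell/2}/\sqrt T$ at layer $\ell$. Existing tools do better. Filterbank-level arguments for graph scattering (Perlmutter et al. 2023), operator Lipschitz estimates and the concentration inequality of Koltchinskii and Lounici (2017) together give $\ell\,2^J\sqrt{r/T}$ for Gaussian data, where $r$ is the effective rank. This bound still multiplies the cost of the finest scale by the full effective rank and by the depth. We show that neither product is necessary, and we identify what replaces them. Our contributions are the following.

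- We bound the error of an entire wavelet filterbank by $\sqrt{(1+\mathcal D)/T}$, with no logarithmic factors and no further dependence on $N$ or $J$ (Theorem 1).
- We show that depth enters the error of a layer only through the effective dimension $d\le\min\{N,Lr\}$ (Theorem 2).
- We prove a lower bound in terms of $\mathcal D$ at every Gaussian covariance, and a lower bound showing that $d$ cannot be removed (Theorem 3).

## Background

Let $C\ne0$ be the covariance of a random vector in $\mathbb R^N$, $N\ge2$, with eigenvalues $w_1\ge\dots\ge w_N\geq 0$ and orthonormal eigenvectors $v_i$. Let $\hat C$ be the centered sample covariance of $T\ge2$ observations, with largest eigenvalue $\hat w_1$. CSTs are invariant to rescaling the data, so **we set $w_1=1$ throughout**. We write $\hat S=\hat C/\hat w_1$ and $r=\operatorname{tr}C$.

The norm $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants, and $c,\kappa$ denote positive absolute constants. For a vector-valued function $h$, the matrix $h(\mathbf T)$ stacks the matrices $h_j(\mathbf T)$ vertically.

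**Covariance wavelets.** The wavelet operator $\mathbf T$ is either $C_N=\gamma C$ or $C_I=\gamma(I-C)$. Its estimate $\hat{\mathbf T}$ has $\hat S$ in place of $C$. Diffusion wavelets with $J\ge3$ scales use $\gamma=2^{-2^{2-J}}$ and
$$h_0(\lambda)=1-\lambda,\qquad h_j(\lambda)=\lambda^{2^{j-1}}-\lambda^{2^j}\quad(1\le j<J).$$
Note that $\gamma\ge1/2$ and $1-\gamma\ge2^{-J}$.

**Covariance scattering transforms.** Let $\rho$ be a pointwise 1-Lipschitz function with $\rho(0)=0$. Layer $0$ is $\Phi_0(\mathbf T,x)=x$. Layer $\Phi_{\ell+1}$ consists of the features $\rho(h_j(\mathbf T)y)$, for all $j$ and all features $y$ of $\Phi_\ell$. The CST $\Phi$ applies a linear map $U$ with $\|U\|\le B_U$ to each feature of layers $0,\dots,L-1$, where $L\geq2$. Pruning keeps a subtree of these features.

When the two pruned trees coincide, Cavallo et al. (2025, Theorems 2 and 3) state that, with high probability,
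$$\|\Phi(\hat{\mathbf T},x)-\Phi(\mathbf T,x)\|\le B_U\Delta\|x\|\Big(\sum_{\ell=1}^{L-1}\ell^2B^{2\ell-2}F_\ell\Big)^{1/2}.\tag{1}$$
Here $B$ is the frame bound and $F_\ell\le J^\ell$ counts the retained features. The factor $\Delta$ is of order $PN/\sqrt T$ up to logarithmic and distributional factors, where $P$ is the Lipschitz constant of the wavelets. For diffusion wavelets, $B=1$ and $P=2^{J-2}$.

**Problem statement.** Define the error of the unpruned layer $\ell$ by
$$\mathcal E_\ell=\sup_{x\ne0}\frac{\|\Phi_\ell(\hat{\mathbf T},x)-\Phi_\ell(\mathbf T,x)\|}{\|x\|}.$$
Whenever the two pruned trees coincide, the left side of (1) is at most $B_U\|x\|(\sum_{\ell<L}\mathcal E_\ell^2)^{1/2}$. We seek bounds on $\mathcal E_\ell$ that hold for every covariance and sample size, have absolute constants, and are matched by lower bounds.

## Method

We measure the two ends of the spectrum separately. For $a,b\in(0,1]$, let
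$$\mathcal D(b)=\sum_{i\ge2}\frac{w_i}{(1-w_i+b)^2},\qquad d(a)=\sum_{i\ge1}\frac{w_i}{w_i+a},\qquad \beta=\max\{b,1-w_2\}.$$
These quantities satisfy
$$\frac{r-1}4\le\mathcal D(b)\le\frac r{b^2},\qquad d(a)\le\min\Big\{N,\frac ra\Big\},\qquad \beta^{-2}\le4+8\mathcal D(b).\tag{2}$$
The last inequality is immediate if $w_2<1/2$. Otherwise it follows from the term $i=2$ and $1-w_2+b\le2\beta$.

A single Lipschitz constant does not record where a filterbank varies quickly. The following notion does.

**Definition 1.** A filterbank $h$ on $[0,\gamma]$ is *$(P,b)$-regular* if $F(y)=h(\gamma(1-y))$ has a Lipschitz derivative and
$$\|F^{(p)}(y)\|\le P(y+b)^{-p}\qquad\text{for }p=0,1,2\text{ and almost all }y\in[0,1].$$

Every fixed filterbank with a Lipschitz derivative is $(P,1)$-regular for some $P$. Diffusion wavelets have the following properties, proved in the Appendix.

**Property 1.** Let $h$ be the diffusion filterbank and $f(\lambda)=(h_j(\lambda)/\lambda)_{1\le j<J}$. For $\lambda\in[0,1)$,
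$$\|h(\lambda)\|^2\le1-\tfrac34\lambda,\qquad\|f(\lambda)\|\le1,\qquad\|f^{(p)}(\lambda)\|\lesssim(1-\lambda)^{-p}\quad(p=1,2).$$
Both $f$ and $h$ are $(P,2^{-J})$-regular with an absolute constant $P$.

In particular, the diffusion layers are nonexpansive and $\mathcal E_\ell\le2$.

## Theoretical Analysis

We first bound the error of a filterbank, then that of the CST, and then prove lower bounds. All proofs are in the Appendix.

### Stability to Covariance Perturbations

**Assumption 1.** The observations are independent and Gaussian, with a common mean and covariance $C$.

**Theorem 1.** *Let Assumption 1 hold, let $\mathbf T=C_N$, and let $h$ be $(P,b)$-regular. For every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\|h(\hat{\mathbf T})-h(\mathbf T)\|\lesssim P\sqrt{\frac{\mathcal D(b)+u\beta^{-2}}T}.$$

The bound is for the whole filterbank, and the number of filters does not appear. Each principal direction is weighted by its own distance from the top of the spectrum, so the factor $b^{-2}$ applies only to eigenvalues within about $b$ of $w_1$.

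For diffusion wavelets we take $b=2^{-J}$ from now on, and write $\mathcal D=\mathcal D(2^{-J})$.

**Theorem 2.** *Let Assumption 1 hold, and consider the diffusion CST with $\mathbf T=C_N$. For every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\max_{\ell<L}\mathcal E_\ell\lesssim\Delta_*:=\sqrt{\frac{\mathcal D+d(1/L)+u\beta^{-2}}T}.$$
*On the same event, for every $x$ whose two pruned trees coincide,*
$$\|\Phi(\hat{\mathbf T},x)-\Phi(\mathbf T,x)\|\lesssim B_U\sqrt L\,\Delta_*\|x\|.$$

Three consequences follow. First, (2) gives $\Delta_*\le(2^J+\sqrt L)\sqrt{(r+u)/T}$, so the costs of scales and depth add rather than multiply. Second, if $1-w_2$ is bounded below, every layer has error $O(\sqrt{(N+u)/T})$, uniformly in $J$ and $L$. Third, the counts $F_\ell$ in (1) have disappeared, so stability does not rely on pruning.

The same arguments give coarser bounds for arbitrary data and for the operator $C_I$.

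**Proposition 1.** *Consider the diffusion CST.*

*(a) For either operator and any positive semidefinite estimate $\hat C\ne0$, we have $\mathcal E_\ell\lesssim(2^J+\ell)\|\hat C-C\|$.*

*(b) Under Assumption 1 with $\mathbf T=C_I$, for every $u\geq1$, with probability at least $1-e^{-u}$,*
$$\max_{\ell<L}\mathcal E_\ell\lesssim\sqrt{\frac{d(2^{-J})+L^2(r+u)}T}.$$

Part (a) needs no distributional assumption. The covariance estimate used by Cavallo et al. (2025) has order $\sqrt{N\log N/T}$. With it, part (a) replaces their factor $2^JN\ell\sqrt{F_\ell}$ by $(2^J+\ell)\sqrt{N}$, up to the same logarithm.

### Lower Bounds

**Theorem 3.** *Let Assumption 1 hold, and consider the diffusion CST with $\mathbf T=C_N$ and $\rho=|\cdot|$.*

*(a) For every $C$, $J\geq3$ and $T\geq2$,*
$$\mathbb E\,\mathcal E_1\gtrsim\min\{1,\sqrt{\mathcal D/T}\}.$$

*(b) Suppose that $C$ is diagonal, $U=I$, no feature is pruned, and $T\ge\kappa rL^2$. For every $i$ with $w_i\ge1/(L-1)$, with probability at least $c$,*
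$$\|\Phi(\hat{\mathbf T},v_i)-\Phi(\mathbf T,v_i)\|^2\gtrsim\frac1{w_i^2T}\sum_{j>i}w_j,$$
*where $v_i$ is the $i$-th coordinate vector.*

If $r\ge1.01$, then (2) gives $\beta^{-2}+d(1/2)\lesssim\mathcal D$. Integrating the tail in Theorem 2 yields the following.

**Corollary 1.** *In the setting of Theorem 3, for every covariance with $r\ge1.01$,*
$$\mathbb E\,\mathcal E_1\asymp\min\{1,\sqrt{\mathcal D/T}\}.$$
*The same holds for $\mathbb E\max_{\ell<L}\mathcal E_\ell$ whenever $d(1/L)\lesssim\mathcal D$, and in particular for bounded $L$.*

The corollary makes the comparison with PCA exact. For a simple top eigenvalue, the asymptotic mean squared error of the first principal component is $T^{-1}\sum_{i\ge2}w_i/(1-w_i)^2$ (Anderson 1963). The first CST layer has the same error, with every gap increased by $2^{-J}$. Gaps between the other eigenvalues play no role.

## Examples

**Close leading eigenvalues.** Let $w_2=1-2^{-J}$ and $w_3=\dots=w_N=1/2$. Then $\mathcal D\asymp4^J+N$ and $d(1/L)\le N$. Hence, for every $L$, the largest expected layer error tends to zero if and only if $T/(4^J+N)\to\infty$. The bound $\ell\,2^J\sqrt{r/T}$ requires $T\gg\ell^24^JN$. For $N=4^J$, the sample requirement drops from $\ell^2N^2$ to $N$.

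**Polynomial decay.** Let $C=\operatorname{diag}(i^{-\alpha})_{i\le N}$ with $\alpha>1$, $N\ge2L^{1/\alpha}$ and $T\ge\kappa rL^2$. With constants depending on $\alpha$, we have $\mathcal D\asymp1$ and $d(1/L)\asymp L^{1/\alpha}$. Theorem 2 and Theorem 3(b) with $i=\lfloor(L-1)^{1/\alpha}\rfloor$ give, for the unpruned CST with $U=I$ and $\rho=|\cdot|$,
$$\mathbb E\sup_{\|x\|=1}\|\Phi(\hat{\mathbf T},x)-\Phi(\mathbf T,x)\|\asymp\sqrt{L^{1+1/\alpha}/T}.$$
Thus both the term $d(1/L)$ and the factor $\sqrt L$ in Theorem 2 are attained.

## Related Works

**Covariance-based learning.** Finite-sample stability of covariance filters goes back to Sihag et al. (2022) and is surveyed by Sihag et al. (2026). Those analyses, like (1), give upper bounds in terms of a global Lipschitz constant. We know of no earlier two-sided bound for CSTs.

**Wavelets and scattering transforms.** Gama, Ribeiro, and Bruna (2019) prove stability of diffusion scattering with constants that depend on a spectral gap. Perlmutter et al. (2023) transfer stability from the wavelet frame to the scattering layers. Koke and Kutyniok (2022) treat Lipschitz filters under Frobenius-norm perturbations. These works concern deterministic perturbations. Our depth argument adapts the classical energy method for discretized parabolic equations, and Lemma 1 is an instance of the double operator integral technique (Birman and Solomyak 2003).

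**Perturbation of sample covariances.** Jirak and Wahl (2023) obtain relative bounds for eigenvalues and spectral projectors under weak moment assumptions and a relative rank condition. In our first example that condition requires $T\gtrsim(N+2^J)^2$. Combining Schur complements with concentration of quadratic forms is standard for spiked models (Nadler 2008; Bloemendal et al. 2016). The recent preprint arXiv:2612.16989 reduces the sample covariance to a leading block and derives asymptotic expansions of the leading eigenvector. Our Lemma 3 is non-asymptotic and aligns all scales of the edge with a single rotation, which is what a filterbank requires. The quantity $d(a)$ is the effective dimension of ridge regression (Zhang 2005).

## Conclusions

The sampling error of a diffusion CST is controlled by the top of the spectrum at resolution $2^{-J}$ and by the bottom at resolution $1/L$. For Gaussian data and the operator $C_N$, the first contribution is sharp at every covariance that is not almost of rank one.

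The results have limits. The depth lower bound is for diagonal covariances, and we do not claim that $d(1/L)$ is attained for every eigenbasis. Theorem 1 needs two derivatives of the filters. For $C_I$ and for non-Gaussian data we prove only the upper bounds of Proposition 1. As in (1), pruned transforms are compared on a common tree.

# Appendix

## Covariance Wavelet Properties

### Proof of Property 1

For $j\ge1$ we have $0\le h_j\le1/4$, and $\sum_{j\ge1}h_j=\lambda-\lambda^{2^{J-1}}\le\lambda$. Hence $\|h\|^2\le(1-\lambda)+\lambda/4$ and $\|f\|\le1$.

Put $q=2^{j-1}$ and $t=1-\lambda$, so that $f_j=\lambda^{q-1}-\lambda^{2q-1}$. Since $\lambda\le e^{-t}$, we get $t^p|f_j^{(p)}|\lesssim(qt)^pe^{-qt}$ for $p=1,2$. The sum of the right side over dyadic $q$ is bounded uniformly in $t$.

Finally, $h=(1-\lambda,\lambda f)$, and $1-\gamma(1-y)\ge(y+2^{-J})/2$. This gives regularity of $f$ and $h$. ∎

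### Relative Perturbations

**Lemma 1.** *Let $F$ be a vector-valued function with Lipschitz derivative on a compact interval in $(0,\infty)$, with $t\|F'(t)\|\le P$ and $t^2\|F''(t)\|\le P$. Let $D,D'$ be symmetric with spectra in this interval. If $\|D^{-1/2}(D'-D)D^{-1/2}\|\le\delta\le1/2$, then $\|F(D')-F(D)\|\lesssim P\delta$.*

*Proof.* Let $\psi(s)=F(e^s)$, extended affinely to $\mathbb R$. Then $\|\psi'\|,\|\psi''\|\le2P$. Define
$$k(s,v)=\frac{\psi(s+v)-\psi(s)}{2\sinh(v/2)}=\frac{v}{2\sinh(v/2)}\int_0^1\psi'(s+\theta v)\,d\theta.$$
Both $k$ and $\partial_vk$ have norm $\lesssim P(1+|v|)e^{-|v|/2}$. By Plancherel's theorem, $k(s,v)=\int\tilde k(s,\omega)e^{i\omega v}d\omega$ with
$$\sup_s\int(1+\omega^2)\|\tilde k(s,\omega)\|^2d\omega\lesssim P^2.\tag{3}$$

Let $\Theta=D'^{-1/2}(D'-D)D^{-1/2}$, so that $\|\Theta\|\le\sqrt2\,\delta$. Take eigenvectors $y$ of $D$ and $y'$ of $D'$, with eigenvalues $e^s$ and $e^{s+v}$. Then $\langle y',\Theta y\rangle=2\sinh(v/2)\langle y',y\rangle$, and therefore $\langle y',(F_j(D')-F_j(D))y\rangle=k_j(s,v)\langle y',\Theta y\rangle$. It follows that
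$$F_j(D')-F_j(D)=\int D'^{\,i\omega}\,\Theta\,D^{-i\omega}\,\tilde k_j(\log D,\omega)\,d\omega.$$
Stacking over $j$ gives $\|(F(D')-F(D))x\|\le\|\Theta\|\int\|\tilde k(\log D,\omega)x\|\,d\omega$. Apply Cauchy–Schwarz with weight $1+\omega^2$, expand $x$ in the eigenbasis of $D$, and use (3). The integral is $\lesssim P\|x\|$. ∎

### Propagation Through the Layers

**Lemma 2.** *Let $\mathbf T,\hat{\mathbf T}$ be symmetric with spectra in $[0,1]$, and put $E=\hat{\mathbf T}-\mathbf T$ and $a=1/L$, where $L\geq1$. Suppose that*
$$\|(\mathbf T+aI)^{-1/2}E(\mathbf T+aI)^{-1/2}\|\le\delta,\qquad\|f(\hat{\mathbf T})-f(\mathbf T)\|\le\delta.$$
*Then the diffusion CST satisfies $\mathcal E_\ell\lesssim\delta$ for all $\ell\le L$.*

*Proof.* We may assume $\delta\le1/2$, so that $\mathbf T+aI\preceq2(\hat{\mathbf T}+aI)$. Matrices act on a layer feature by feature. Write $W=h(\mathbf T)$, $\hat W=h(\hat{\mathbf T})$, $\Phi_k=\Phi_k(\mathbf T,x)$ and $e_k=\Phi_k(\hat{\mathbf T},x)-\Phi_k$. Set
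$$p_k=\|(\mathbf T+aI)^{1/2}\Phi_k\|,\qquad q_k=\|(\hat{\mathbf T}+aI)^{1/2}e_k\|.$$
Property 1 gives $\|\Phi_{k+1}\|^2\le\|\Phi_k\|^2-\frac34\langle\Phi_k,\mathbf T\Phi_k\rangle$. Summing, $\sum_{k<L}p_k^2\le\frac73\|x\|^2$. Property 1 also gives $\|\hat We_k\|^2\le(1+a)\|e_k\|^2-\frac34q_k^2$.

Separating the channel $j=0$ from the others,
$$\hat We_k=(e_k,0)+\big(-\hat{\mathbf T}e_k,\ f(\hat{\mathbf T})\hat{\mathbf T}e_k\big),$$
$$(\hat W-W)\Phi_k=\big(-E\Phi_k,\ f(\hat{\mathbf T})E\Phi_k+(f(\hat{\mathbf T})-f(\mathbf T))\mathbf T\Phi_k\big).$$
We have $\|E\Phi_k\|\le\sqrt2\delta p_k$, $\|\mathbf T\Phi_k\|\le p_k$, $\|\hat{\mathbf T}e_k\|\le q_k$ and $|\langle e_k,E\Phi_k\rangle|\le\sqrt2\delta p_kq_k$. Hence
$$\|(\hat W-W)\Phi_k\|\lesssim\delta p_k,\qquad|\langle\hat We_k,(\hat W-W)\Phi_k\rangle|\lesssim\delta p_kq_k.$$
Since $\rho$ is 1-Lipschitz, $\|e_{k+1}\|\le\|\hat We_k+(\hat W-W)\Phi_k\|$. Expanding the square,
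$$\|e_{k+1}\|^2\le(1+a)\|e_k\|^2-\tfrac34q_k^2+\kappa\delta p_kq_k+\kappa\delta^2p_k^2\le(1+a)\|e_k\|^2+O(\delta^2p_k^2).$$
Iterate from $e_0=0$ and use $(1+a)^L\le3$. ∎

## The Sample Covariance at the Spectral Edge

Under Assumption 1, $\hat C$ has the law of a constant multiple of $XX^\top$, where $X=C^{1/2}Z/\sqrt n$, $n=T-1$, and $Z$ is a standard Gaussian $N\times n$ matrix. Only $\hat S$ enters the CST, so in the Gaussian proofs we set $\hat C=XX^\top$.

We use three standard facts. For $u\ge1$, each inequality holds with probability at least $1-2e^{-u}$.

- **(F1)** If $0\preceq\Sigma\preceq I$ and $s=\operatorname{tr}\Sigma+u$, then $\|n^{-1}\Sigma^{1/2}ZZ^\top\Sigma^{1/2}-\Sigma\|\lesssim\sqrt{s/n}+s/n$ (Koltchinskii and Lounici 2017).
- **(F2)** If $Z'$ is a standard Gaussian $m\times n$ matrix and $G$ is a fixed symmetric matrix, then $\|Z'GZ'^\top-(\operatorname{tr}G)I\|\lesssim\|G\|_F\sqrt{m+u}+\|G\|(m+u)$. This is the Hanson–Wright inequality with a union bound over a $1/4$-net of size $9^m$ (Vershynin 2018, Chapters 4 and 6).
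- **(F3)** Each of $\|X\|$ and $\|X\|_F$ is within $\sqrt{2u/n}$ of its mean. This is Gaussian concentration, since both are $n^{-1/2}$-Lipschitz in $Z$.

A failure probability $\kappa e^{-u}$ becomes $e^{-u}$ on replacing $u$ by $u+\log\kappa$, which changes only constants. For positive definite matrices, write $A\approx_\varepsilon B$ if $(1-\kappa\varepsilon)B\preceq A\preceq(1+\kappa\varepsilon)B$.

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. Let $\beta\in(0,1]$ satisfy $\beta\ge1-w_2$, let $u\geq1$, and put*
$$D=(1+\beta)I-C,\qquad g_i=1+\beta-w_i,\qquad\Lambda(\beta)=\sum_{i\ge1}\frac{w_i}{g_i^2},\qquad\varepsilon^2=\frac{\Lambda(\beta)+u\beta^{-2}}n.$$
*If $\varepsilon^2\le c_0$, then with probability at least $1-\kappa e^{-u}$ there is an orthogonal matrix $Q$ with*
$$\|Q-I\|\lesssim\varepsilon,\qquad Q^\top\big((1+\beta)I-\hat S\big)Q\approx_\varepsilon D.$$

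The leading sample eigenvalues may be biased by much more than $\beta$. The proof eliminates the principal directions scale by scale and shows that this bias is, to the required accuracy, a common factor. The normalization by $\hat w_1$ then cancels it.

*Proof.* We work in the eigenbasis of $C$, where the rows of $X$ are independent. No implied constant below depends on $c_0$, which is chosen last.

**Step 1: Blocks and a good event.** Let $t_k=2^{-k}$. Partition the indices $i\ge2$ into
$$\mathcal I_0=\{g_i>1/2\},\qquad\mathcal I_k=\{t_k/2<g_i\le t_k\}\quad(k\ge1).$$
Let $\mathcal I_{K-1}$ be the block containing $i=2$, and redefine $\mathcal I_K=\{1\}$. Empty blocks are allowed. Since $g_2/2\le g_1\le g_2$,
$$t_k/2<g_i\le4t_k\quad(i\in\mathcal I_k,\ 0\le k\le K).$$
Also $w_i\ge1/2$ outside $\mathcal I_0$. Order the coordinates by blocks. Subscripts $k$, $<k$, $\ge k$ and $>k$ on $X$, $C$ and vectors select the corresponding blocks, and $\mathsf P_k$ is the coordinate projection on block $k$.

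Put $\tau_k=\operatorname{tr}C_{\ge k}$, $s_k=\tau_k+u+K-k$ and $\varepsilon_k^2=s_k/(nt_k^2)$. Summing geometric series gives
$$\sum_k\varepsilon_k^2\lesssim\frac1n\Big(\sum_k4^k\operatorname{tr}C_k+u4^K\Big)\lesssim\varepsilon^2.$$

Fix the deterministic number $z=(\mathbb E\|X\|)^2+\beta$, and define
$$\hat D=zI-\hat C,\qquad G_k=z\,(zI_n-X_{<k}^\top X_{<k})^{-1}.$$
The matrix $G_k$ exists almost surely and is independent of $X_{\ge k}$, and $G_0=I$. With probability at least $1-\kappa e^{-u}$, (F3) holds and, for all $k\le K$ and $p\in\{1,2\}$,
$$\Big\|X_{\ge k}G_k^pX_{\ge k}^\top-\frac{\operatorname{tr}G_k^p}nC_{\ge k}\Big\|\lesssim\frac{\|G_k^p\|_F\sqrt{s_k}+\|G_k\|^ps_k}n.\tag{4}$$
For $k=0$ this is (F1). For $k\ge1$ it is (F2), applied conditionally on $X_{<k}$, because $X_{\ge k}$ has at most $2\tau_k$ rows. At level $k$ we use the deviation parameter $u+K-k$, so the failure probabilities are summable.

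The rest of the proof is deterministic on this event. From (4) with $k=0$ and from (F3),
$$\hat w_1=1+O(\varepsilon),\qquad z-\hat w_1=\beta(1+O(\varepsilon)),\qquad\|X\|_F^2\lesssim\tau_0.\tag{5}$$
In particular $z\asymp1$, $\hat D\succeq\frac\beta2I$ and $I\preceq G_k\preceq G_{k+1}$.

**Step 2: Elimination.** We prove by induction on $k\le K$ that
$$\|G_k\|\le32/t_k,\qquad\|G_k\|_F^2\le2n.\tag{6}$$
This holds for $k=0$. Suppose it holds up to $k$, and put $m_k=\operatorname{tr}G_k/n$ and $m_k'=\operatorname{tr}G_k^2/n$, so that $1\le m_k\le m_k'\le2$. Then (4) gives
$$X_{\ge k}G_kX_{\ge k}^\top=m_kC_{\ge k}+O(\varepsilon_kt_k),\qquad X_{\ge k}G_k^2X_{\ge k}^\top=m_k'C_{\ge k}+O(\varepsilon_k).\tag{7}$$

Eliminating the blocks $<k$ from $\hat D$ leaves the Schur complement $zI-X_{\ge k}G_kX_{\ge k}^\top$. Its inverse is a principal submatrix of $\hat D^{-1}$, so it is $\succeq\frac\beta2I$. Its diagonal entry at $i=1$, together with (7), shows that $z-m_k\ge\beta/2-O(\varepsilon t_k)$. Therefore
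$$z-m_kw_i=(z-m_k)+m_k(1-w_i)\ge g_i/2-O(\varepsilon t_k).$$
By (7), the pivot block satisfies
$$\Delta_k:=zI-X_kG_kX_k^\top\succeq\tfrac18t_kI.$$

The Woodbury identity gives
$$G_{k+1}=G_k+G_kX_k^\top\Delta_k^{-1}X_kG_k.$$
By (7), $\|X_kG_k\|^2\le4$. Hence $\|G_{k+1}\|\le64/t_k=32/t_{k+1}$. Moreover $\|X_kG_k\|_F^2\lesssim\tau_k$. For $k=0$ this is (5), and for $k\ge1$ it holds because $X_k$ has at most $2\tau_k$ rows. Thus
$$\operatorname{tr}(G_{k+1}-G_k)\lesssim\tau_k/t_k\le n\varepsilon_k^2t_k,\tag{8}$$
$$\|G_{k+1}\|_F^2-\|G_k\|_F^2\le2\|G_{k+1}\|\operatorname{tr}(G_{k+1}-G_k)\lesssim n\varepsilon_k^2.$$
Summing the last inequality gives $\|G_{k+1}\|_F^2\le n(1+O(\varepsilon^2))\le2n$. This closes the induction.

Block Gaussian elimination now yields
$$\hat D=(I-A)\Delta(I-A)^\top,\qquad\Delta=\operatorname{diag}(\Delta_0,\dots,\Delta_K).\tag{9}$$
Here $A$ is strictly block lower triangular, and its block column $k$ below the diagonal is $X_{>k}G_kX_k^\top\Delta_k^{-1}$. Since $C$ is diagonal, (7) gives $\|A\mathsf P_k\|\lesssim\varepsilon_k$. For any matrix $M$, Cauchy–Schwarz gives
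$$\|M\|^2\le\sum_k\|M\mathsf P_k\|^2.\tag{10}$$
Hence $\|A\|\lesssim\varepsilon$.

**Step 3: The common factor.** Let $m=m_K$. By (8), $m-m_k=O(\varepsilon^2t_k)$. By (7) and $t_k<2g_i$ on $\mathcal I_k$,
$$-\kappa\varepsilon D\preceq\Delta-\big[(z-m)I+m(I-C)\big]\preceq\kappa\varepsilon D.$$
Recall that $D=\beta I+(I-C)$, that $m\ge1$, and that $I-C\succeq0$ is singular. It follows that $\lambda_{\min}(\Delta)=z-m+O(\varepsilon\beta)$.

On the other hand, (9) gives $\lambda_{\min}(\Delta)=(1+O(\varepsilon))\lambda_{\min}(\hat D)$, and $\lambda_{\min}(\hat D)=z-\hat w_1$. With (5), we obtain $z-m=\beta(1+O(\varepsilon))$ and $m=1+O(\varepsilon)$. Consequently
$$\Delta\approx_\varepsilon D.\tag{11}$$

**Step 4: The rotation.** Let $Y=(I-A)^{-\top}$. This matrix is block upper triangular with identity diagonal blocks, and $\|Y-I\|\lesssim\varepsilon$. Let $V_k$ be the span of the block columns $k,\dots,K$ of $Y$, and let $\Pi_k$ be the orthogonal projection on $V_k$, with $\Pi_{K+1}=0$. We claim that
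$$\|\Pi_{k+1}Y\mathsf P_k\|\lesssim\varepsilon_k.\tag{12}$$

The matrix $\hat DY=(I-A)\Delta$ is block lower triangular. So every $y\in V_k$ satisfies $(\hat Dy)_{<k}=0$, that is,
$$y_{<k}=(zI-X_{<k}X_{<k}^\top)^{-1}X_{<k}X_{\ge k}^\top y_{\ge k}.$$
We also have $X_{<k}^\top(zI-X_{<k}X_{<k}^\top)^{-2}X_{<k}=(G_k^2-G_k)/z$. Hence, for $y,y'\in V_k$,
$$\langle y,y'\rangle=y_{\ge k}^\top\Gamma_k\,y'_{\ge k},\qquad\Gamma_k=I+z^{-1}X_{\ge k}(G_k^2-G_k)X_{\ge k}^\top.$$
By (7), $\Gamma_k$ is a diagonal matrix of norm $O(1)$ plus a matrix of norm $O(\varepsilon_k)$.

Take $y=Y\mathsf P_kx$ and $y'\in V_{k+1}$, with $\|x\|=\|y'\|=1$. Then $y_k=x_k$ and $y_{>k}=0$. Also $\mathsf P_k(I-A)^\top y'=0$, so $\|y'_k\|\le\|A\mathsf P_k\|\lesssim\varepsilon_k$. Thus $|\langle y,y'\rangle|\lesssim\varepsilon_k$, which proves (12).

Define $Q_0=\sum_k(I-\Pi_{k+1})Y\mathsf P_k$. By (10) and (12), $\|Q_0-I\|\lesssim\varepsilon$. Block column $k$ of $Q_0$ lies in $V_k\cap V_{k+1}^\perp$, so $Q_0^\top Q_0$ is block diagonal. Therefore $Q=Q_0(Q_0^\top Q_0)^{-1/2}$ is orthogonal, satisfies $\|Q-I\|\lesssim\varepsilon$, and has block column $k$ orthogonal to $V_{k+1}$.

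It follows that $R=Q^\top Y$ is block lower triangular, with $\|R-I\|\lesssim\varepsilon$. Put $\tilde R=\Delta^{1/2}R\Delta^{-1/2}$. By (11), block $(k+s,k)$ of $\tilde R-I$ has norm $\lesssim2^{-s/2}\varepsilon$. Summing over the block diagonals $s\ge0$ gives $\|\tilde R-I\|\lesssim\varepsilon$. By (9),
$$\Delta^{1/2}Q^\top\hat D^{-1}Q\,\Delta^{1/2}=\tilde R\tilde R^\top.$$
Hence $Q^\top\hat DQ\approx_\varepsilon\Delta\approx_\varepsilon D$. Finally, (5) and $\hat w_1I-\hat C\succeq0$ give
$$(1+\beta)I-\hat S=\beta I+\frac{\hat w_1I-\hat C}{\hat w_1}\ \approx_\varepsilon\ (z-\hat w_1)I+(\hat w_1I-\hat C)=\hat D.\qquad∎$$

## Proofs

### Proof of Theorem 1

Take $\beta=\max\{b,1-w_2\}$ in Lemma 3, so that $\Lambda(\beta)\le\mathcal D(b)+\beta^{-2}$. It suffices to bound the error by $O(P\varepsilon)$. The error is at most $2P$, so we may assume that $\varepsilon$ is small and work on the event of Lemma 3. With $F$ as in Definition 1, the error equals $\|F(I-\hat S)-F(I-C)\|$.

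We first reduce to the case
$$\|F^{(p)}(y)\|\lesssim P(y+\beta)^{-p}\qquad(p=0,1,2).\tag{13}$$
This holds if $\beta=b$. Otherwise $\beta=1-w_2$, and the second smallest eigenvalue of $D$ is $2\beta$. By Lemma 3, the second smallest eigenvalue of $(1+\beta)I-\hat S$ is at least $3\beta/2$. So both $I-C$ and $I-\hat S$ have spectrum in $\{0\}\cup[\beta/2,1]$.

Fix a smooth function $\chi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Replace $F(y)$ by $F(0)+\chi(y/\beta)(F(y)-F(0))$. This changes neither matrix, and the new function satisfies (13).

Now apply Lemma 1 to $t\mapsto F(t-\beta)$ on $[\beta,1+\beta]$, with the matrices $D$ and $Q^\top((1+\beta)I-\hat S)Q$. We get
$$\|F(Q^\top(I-\hat S)Q)-F(I-C)\|\lesssim P\varepsilon.$$
Removing the conjugation by $Q$ costs at most $2\|Q-I\|\sup\|F\|\lesssim P\varepsilon$. ∎

### Proof of Theorem 2

Fix $a\in(0,1]$ and let $\eta=\sqrt{(d(a)+u)/n}$. Suppose that $\eta$ is below a small absolute constant. By (F1) with $\Sigma=C(C+aI)^{-1}$,
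$$\|(C+aI)^{-1/2}(\hat C-C)(C+aI)^{-1/2}\|\lesssim\eta.$$
Since $\|C+aI\|\le2$, this implies $|\hat w_1-1|\lesssim\eta$. The identity $\hat S-C=(\hat C-C)/\hat w_1+(1/\hat w_1-1)C$ then gives, with probability at least $1-2e^{-u}$,
$$\|(C+aI)^{-1/2}(\hat S-C)(C+aI)^{-1/2}\|\lesssim\sqrt{(d(a)+u)/T}.\tag{14}$$

Take $a=1/L$. Because $\mathcal E_\ell\le2$, we may assume that $\Delta_*$, and hence $\eta$, is small. Since $\mathbf T+aI\succeq\gamma(C+aI)$, inequality (14) gives the first hypothesis of Lemma 2 with $\delta\lesssim\Delta_*$. Theorem 1 applied to $f$, which is regular by Property 1, gives the second. Lemma 2 proves the first claim. The second claim follows by summing over layers, since deleting the same features from both transforms cannot increase their distance. ∎

### Proof of Proposition 1

(a) The identity $\hat S-C=(\hat C-C)+(1-\hat w_1)\hat S$ and Weyl's inequality give
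$$\|\hat S-C\|\le2\|\hat C-C\|.\tag{15}$$
Both $I-\mathbf T$ and $I-\hat{\mathbf T}$ have spectrum in $[2^{-J},1]$. Apply Lemma 1 to these matrices and the function $t\mapsto f(1-t)$. This gives $\|f(\hat{\mathbf T})-f(\mathbf T)\|\lesssim2^J\|\hat C-C\|$. (When $2^J\|\hat{\mathbf T}-\mathbf T\|>1/2$, the bound follows from $\|f\|\le1$.) The first hypothesis of Lemma 2, with $L=\ell$, holds with $\delta=2\ell\|\hat C-C\|$. The claim follows from that lemma.

(b) We may assume that the claimed bound is small. For $\mathbf T=C_I$ we have $I-\mathbf T\succeq\gamma(C+2^{-J}I)$. So (14) with $a=2^{-J}$ and Lemma 1 give $\|f(\hat{\mathbf T})-f(\mathbf T)\|\lesssim\sqrt{(d(2^{-J})+u)/T}$. By (15) and (F1), the first hypothesis of Lemma 2 holds with $\delta\lesssim L\sqrt{(r+u)/T}$. Apply Lemma 2. ∎

### Proof of Theorem 3

Let $\zeta_i$ be independent standard Gaussians and $\alpha_i\ge0$. The Paley–Zygmund inequality gives
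$$\mathbb P\Big(\sum\alpha_i\zeta_i^2\ge\tfrac12\sum\alpha_i\Big)\ge\tfrac1{12},\qquad\mathbb P\Big(\sum\alpha_i(\zeta_i)_+^2\ge\tfrac14\sum\alpha_i\Big)\ge\tfrac1{24}.\tag{16}$$

**Part (a): Removing the nonlinearity.** For $j\ge1$ we have $0\le h_j\le1/4$, and the modulus preserves norms. So, for unit $x$,
$$\big|\,\|h_j(\hat{\mathbf T})x\|^2-\|h_j(\mathbf T)x\|^2\big|\le\mathcal E_1/2.$$
Hence $\phi=h_{J-1}^2-h_{J-2}^2$ satisfies $\|\phi(\hat{\mathbf T})-\phi(\mathbf T)\|\le\mathcal E_1$.

In the variable $s=\lambda^{2^{J-3}}$ we have $\phi=(s^2-s^4)^2-(s-s^2)^2$, and $\lambda=\gamma$ corresponds to $s_0=2^{-1/2}$. This polynomial is nonpositive on $[0,1/2]$, has strictly positive derivative on $[1/2,s_0]$, and is positive at $s_0$. Therefore $\phi(\gamma)-\phi(\lambda)\gtrsim s_0-s$. With $\lambda=\gamma(1-y)$ and $b=2^{-J}$,
$$\phi(\gamma)-\phi(\gamma(1-y))\gtrsim1-(1-y)^{1/(8b)}\ge\frac y{y+8b}.$$
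Since $\phi(\mathbf T)v_1=\phi(\gamma)v_1$, the spectral theorem for $\hat S$ gives
$$\mathcal E_1\gtrsim\big\|(I-\hat S)\big((1+t)I-\hat S\big)^{-1}v_1\big\|\qquad\text{for every }t\ge b/2.\tag{17}$$
From here on we work in the eigenbasis of $C$. Let $\xi=X^\top v_1$ be the first row of $X$.

**Part (a): A coarse bound.** Taking $t=1$ in (17) gives $\mathcal E_1\gtrsim\|v_1-\hat Sv_1\|$. The vector $\hat Cv_1=X\xi$ has first coordinate $\|\xi\|^2$. Its other coordinates are $\|\xi\|\sqrt{w_i/n}\,\zeta_i$, where the $\zeta_i$ are independent standard Gaussians, independent of $\xi$. Distinguishing the cases $\hat w_1\ge2\|\xi\|^2$ and $\hat w_1<2\|\xi\|^2$, we get
$$\|v_1-\hat Sv_1\|\ge\frac12\min\Big\{1,\ \frac1{\|\xi\|}\Big(\frac1n\sum_{i\ge2}w_i\zeta_i^2\Big)^{1/2}\Big\}.$$
By (16) and $\mathbb P(\|\xi\|^2\le2)\ge1/2$,
$$\mathbb E\,\mathcal E_1\gtrsim\min\{1,\sqrt{(r-1)/n}\}.\tag{18}$$

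Fix an absolute $u$ for which the failure probability in Lemma 3 is at most $1/24$. Then fix an absolute $c_1>0$ such that $(1+u)c_1$ is sufficiently small. If $w_2<1/2$, then $\mathcal D\le4(r-1)$ and (18) proves the claim. If $w_2\ge1/2$ and $r>c_1n$, then $r-1\ge c_1n/3$ and (18) again proves it.

**Part (a): The remaining case.** Let $w_2\ge1/2$ and $r\le c_1n$. The function $\Lambda$ is continuous and decreasing, and $\Lambda(1)\le r$. Let $\beta'$ be the smallest number in $[\beta,1]$ with $\Lambda(\beta')\le c_1n$. Since $\Lambda(\beta)\ge\mathcal D/4$,
$$\Lambda(\beta')\ge\min\{\mathcal D/4,\ c_1n\}.$$
Apply Lemma 3 with $\beta'$, for which $\varepsilon^2\le(1+u)c_1$. We use the notation and the event of its proof.

Take $t=(z-\hat w_1)/\hat w_1$, which is at least $b/2$ by (5). Then (17) reads
$$\mathcal E_1\gtrsim\|v_1-(z-\hat w_1)\hat D^{-1}v_1\|.$$
The index $1$ forms the last block, so $Av_1=0$ and $\hat D^{-1}v_1=Yv_1/\Delta_K$. The component of $Yv_1$ orthogonal to $v_1$ is $Yv_1-v_1=YA^\top v_1$. By (5) and (11), $(z-\hat w_1)/\Delta_K=1+O(\varepsilon)$. Hence
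$$\mathcal E_1^2\gtrsim\|A^\top v_1\|^2=\sum_{k<K}\|\Delta_k^{-1}X_kG_k\xi\|^2.$$

For $i\in\mathcal I_k$ with $k<K$, put $\zeta_i=Z_iG_k\xi/\|G_k\xi\|$, where $Z_i$ is row $i$ of $Z$. Conditionally on $\xi$ and the earlier blocks, the variables of block $k$ are independent standard Gaussians. So all the $\zeta_i$, $i\ge2$, are independent standard Gaussians.

On our event, $\|\Delta_k\|\lesssim g_i$ for $i\in\mathcal I_k$. Also $\|G_k\xi\|^2\ge\|\xi\|^2=1+O(\varepsilon)$, by (4) with $k=0$. Therefore
$$\mathcal E_1^2\gtrsim\frac1n\sum_{i\ge2}\frac{w_i}{g_i^2}\,\zeta_i^2.$$
Since $w_2\ge1/2$ and $g_2\le2\beta'$, we have $\sum_{i\ge2}w_i/g_i^2\ge\Lambda(\beta')/9$. By (16), with probability at least $1/12-1/24$,
$$\mathcal E_1^2\gtrsim\Lambda(\beta')/n\gtrsim\min\{1,\mathcal D/T\}.$$
This proves (a).

**Part (b).** By (F1), if $\kappa$ is large enough, then $\|\hat C-C\|\le1/(2L)\le w_i/2$ with probability at least $47/48$. On this event $\hat w_1\le3/2$, $\hat C_{ii}\ge w_i/2$, and $\|\hat S-C\|\le w_i$ by (15).

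Let $\theta$ be the norm of the positive part of the vector $(-\hat{\mathbf T}_{ji})_{j>i}$. Conditionally on row $i$ of $X$, the entries $\hat C_{ji}$, $j>i$, are independent centered Gaussians with variances $\hat C_{ii}w_j/n$. By (16), with probability at least $1/48$, the event above holds and
$$\theta^2\gtrsim\frac{w_i}T\sum_{j>i}w_j.\tag{19}$$
We may assume $\theta>0$. Let $y\ge0$ be that positive part, normalized and extended by zeros. Then $\langle y,v_i\rangle=0$, $\langle y,\hat{\mathbf T}v_i\rangle=-\theta$ and $\|\hat{\mathbf T}y\|\le2w_i$.

Follow the path $(0,\dots,0)$ from the input $v_i$. The true features are $x_k=(1-\gamma w_i)^kv_i$. The estimated ones satisfy $\hat x_{k+1}=|(I-\hat{\mathbf T})\hat x_k|$, which is at least $(I-\hat{\mathbf T})\hat x_k$ entrywise. Put $e_k=\hat x_k-x_k$ and $m=\lfloor1/w_i\rfloor\le L-1$. For $k<m$ we have $(1-\gamma w_i)^k\ge1/3$, so
$$\langle y,e_{k+1}\rangle\ge\langle y,e_k\rangle+\theta/3-2w_i\|e_k\|.$$
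Summing over $k<\ell$ gives, for $1\le\ell\le m$,
$$\ell\theta/3\le\|e_\ell\|+2w_i\sum_{k<\ell}\|e_k\|.$$
Now sum over $\ell\le m$ and use $mw_i\le1$:
$$\frac{m^2\theta}6\le3\sum_{k\le m}\|e_k\|\le3\sqrt m\,\Big(\sum_{k\le m}\|e_k\|^2\Big)^{1/2}.$$
Thus $\|\Phi(\hat{\mathbf T},v_i)-\Phi(\mathbf T,v_i)\|^2\gtrsim m^3\theta^2\gtrsim\theta^2/w_i^3$. Combining this with (19) proves (b). ∎
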